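\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Semi-log-concave exchangeable measures]{Semi-log-concave exchangeable measures and the dimension of the de Finetti mixture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kolesnikov and Zaev proved that a uniformly log-concave exchangeable sequence is i.i.d. We determine what remains of this theorem when the joint densities $e^{-V_n}$ only satisfy $D^2V_n\ge -K$, with $K>0$ independent of $n$. For variables in an interval of length $\ell$, the support of the de Finetti measure has Hausdorff dimension at most $\lceil \ell\sqrt K/c_*\rceil$ in the quadratic Kantorovich metric, where $c_*=2.6138\ldots$ An explicit example attains this bound for every $K$ and $\ell$. For unbounded variables, the de Finetti measure is carried by countably many finite-dimensional sets provided $\mathbb E e^{KX_1^2/2}<\infty$. A second example shows that the constant $K/2$ cannot be lowered.
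\end{abstract}

\maketitle

\section{Introduction}

Let $\nu$ be a Borel probability measure on $\R^\infty$ which is exchangeable, that is, unchanged by permutations of finitely many coordinates. By de Finetti's theorem it is a mixture of countable powers,
$$
\nu=\int m^\infty\,\Pi(dm),
$$
for a unique probability measure $\Pi$ on the set of probability measures on $\R$. We study how a lower bound on the curvature of $\nu$ restricts the number of parameters in this mixture.

We write $\nu_n$ for the law of the first $n$ coordinates, $\cP_2$ for the space of probability measures on $\R$ with finite second moment, and $W_2$ for the quadratic Kantorovich distance. The quantile function of $m$ is $Q_m$. Recall that $m\mapsto Q_m$ embeds $(\cP_2,W_2)$ isometrically in $L^2[0,1]$, whose norm we denote by $\|\cdot\|$. We always suppose that
\begin{equation}\label{moment}
\int x_1^2\,d\nu<\infty .
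\end{equation}
Then $\Pi(\cP_2)=1$, and we denote by $M$ the support of $\Pi$ in $(\cP_2,W_2)$. Hausdorff dimension refers to $W_2$.

\medskip
\noindent{\bf Assumption S$(K)$.} For every $n$ the measure $\nu_n$ has a density $e^{-V_n}$ such that $V_n+\frac K2|x|^2\colon\R^n\to(-\infty,+\infty]$ is convex.
\medskip

For smooth potentials this says that $D^2V_n\ge-K\cdot\mathrm{Id}$. We consider two problems.

\begin{problem}\label{p1} {\bf Dimension problem.}
How large can the dimension of $M$ be if $\nu$ satisfies S$(K)$ and the coordinates lie in an interval of length $\ell$?
\end{problem}

\begin{problem}\label{p2} {\bf Tail problem.}
For unbounded coordinates, which integrability of $x_1$, together with S$(K)$, forces $\Pi$ to live on finite-dimensional sets?
\end{problem}

Both questions come from the work of Kolesnikov and Zaev \cite{KZ}. They showed that for $K<0$, the uniformly log-concave case, $M$ is a single point. They also observed that $K=0$ allows one parameter, a random common shift. Their proof transports the Gaussian measure onto $\nu$ with the help of Caffarelli's contraction theorem, and so requires $K<0$.

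Parametric mixtures are classically characterized by additional symmetry or by sufficiency (see \cite{DF}). More recently, Arnese and Lacker \cite{AL} proved approximate independence of typical marginals of log-concave measures, and rigidity theorems for exchangeable sequences with Gaussian marginals appeared in \cite{New,ZZ}. We know of no earlier bound on the size of $M$ for $K>0$.

The paper has four further sections. In Section 2 we deduce from S$(K)$ a reverse Poincar\'e inequality for the difference of any two quantile functions from $M$. Section 3 turns it into a dimension bound. If $0=\lambda_0(m)\le\lambda_1(m)\le\cdots$ are the min-max values of the form $\int (v')^2dm$ in $L^2(m)$, then the part of $M$ where $\lambda_d(m)>K$ has dimension at most $d$. Section 4 gives a converse: a $d$-parameter example passes through every $m=e^{-V}dx\in\cP_2$ with $V$ smooth on $\R$, $V''>-K$ and $\lambda_{d-1}(m)<K$.

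In Section 5 we solve both problems for all $K>0$. The answer to Problem \ref{p1} is exactly
$$
\Bigl\lceil \frac{\ell\sqrt K}{c_*}\Bigr\rceil,\qquad\text{where }c_*=2s=2.6138\ldots,\quad s\int_0^se^{t^2/2}dt=e^{s^2/2},\quad s>0
$$
(Theorem \ref{bounded}). In Problem \ref{p2}, integrability of $e^{Kx_1^2/2}$ is sufficient, while integrability of $e^{cx_1^2}$ for all $c<K/2$ is not (Theorem \ref{tails}). Finally, $K$ cannot be replaced by any sequence $K_n\to\infty$, even for bounded coordinates (Remark \ref{slow}).

\section{Reduction to an inequality in the Hilbert space}

In this section $\nu$ satisfies S$(K)$ for some $K\in\R$. Put $K_+=\max(K,0)$. Let $\cS$ be the set of probability measures on $\R$ with a density $e^{-V}$ such that $V+\frac{K_+}2x^2$ is convex. The support of $m\in\cS$ is an interval, and the density is continuous and positive in its interior. Hence $Q_m\in C^1(0,1)$ and $Q_m'=e^{V(Q_m)}>0$.

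A weak limit of log-concave probability measures on $\R$ is either a Dirac mass or has a log-concave density \cite{Bor}. In the second case the densities converge locally uniformly in the interior of the limiting support \cite{SHD}. Applying these facts to the normalized measures $e^{-K_+x^2/2}m_k$, we obtain the following.

\medskip
\noindent{\bf (C)} If $m_k\in\cS$ and $m_k\to m$ weakly, then either $m$ is a Dirac mass, or $m\in\cS$ and $Q'_{m_k}\to Q'_m$ pointwise on $(0,1)$.

\begin{lemma}\label{inS}
$\Pi(\cS)=1$.
\end{lemma}

\begin{proof}
Choose $m$ with law $\Pi$, and then $(X_i)$ with law $m^\infty$. By S$(K)$, the conditional law of $X_n$ given $X_1,\dots,X_{n-1}$ belongs to $\cS$. For bounded continuous $f$, martingale convergence gives
$$
\mathbb E[f(X_n)\mid X_1,\dots,X_{n-1}]=\mathbb E\Bigl[\int f\,dm\Bigm| X_1,\dots,X_{n-1}\Bigr]\to\int f\,dm\quad\text{a.s.}
$$
So these conditional laws converge weakly to $m$ almost surely. Since $X_1\ne X_2$ almost surely, Dirac masses have $\Pi$-measure zero. Now apply (C).
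\end{proof}

Let $h(\rho\,dx)=-\int\rho\log\rho\,dx$ denote the entropy. It is upper semicontinuous on $(\cP_2,W_2)$, with value $-\infty$ at measures without a density. A convex function has an affine minorant, so the potentials $V$ and $V_n$ are bounded below by $-C(1+|x|^2)$, with $C$ depending on the potential. Thus for $m\in\cS\cap\cP_2$ the entropy $h(m)=\int_0^1\log Q_m'\,du$ is finite, and we may define
$$
R_n(m)=\frac1n\int V_n\,dm^{\otimes n}-h(m)\in[0,+\infty].
$$
This is the relative entropy of $m^{\otimes n}$ with respect to $\nu_n$, divided by $n$. The next lemma is a version of a familiar property of Bayes mixtures (compare \cite{CB}).

\begin{lemma}\label{redund}
$R_n\to0$ in $\Pi$-measure.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$. For $m_0\in\cS\cap\cP_2$ choose $\delta>0$ such that $h\le h(m_0)+\varepsilon$ on the closed $W_2$-ball of radius $\delta$ about $m_0$. Consider the set
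$$
\{m\in\cS\cap\cP_2:\ W_2(m,m_0)<\delta,\ |h(m)-h(m_0)|<\varepsilon\}.
$$
Since $\cP_2\times\R$ is separable, countably many such sets cover $\cS\cap\cP_2$. Pass to a countable Borel partition subordinate to this cover, and let $B$ be one of its elements with $\Pi(B)>0$. Put
$$
\bar m=\frac1{\Pi(B)}\int_Bm\,d\Pi,\qquad \nu_n^B=\frac1{\Pi(B)}\int_Bm^{\otimes n}\,d\Pi .
$$
The function $W_2^2(\cdot,m_0)$ is convex, so $h(\bar m)\le h(m_0)+\varepsilon$. The inequality $\nu^B_n\le\nu_n/\Pi(B)$ and subadditivity of entropy give
$$
\int V_n\,d\nu_n^B\le h(\nu_n^B)-\log\Pi(B)\le nh(\bar m)-\log\Pi(B).
$$
Therefore $\limsup_n\int_BR_n\,d\Pi\le2\varepsilon\,\Pi(B)$. Summing over the partition, we get $\limsup_n\int\min(R_n,1)\,d\Pi\le2\varepsilon$.
\end{proof}

We now interpolate between two components of the mixture as in McCann's proof of displacement convexity \cite{McC}, and keep the gain in entropy.

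\begin{theorem}\label{reverse} {\bf (Reverse Poincar\'e inequality.)}
Under {\rm S}$(K)$ we have $M\subset\cS$. The quantile functions $Q_0,Q_1$ of any $m_0,m_1\in M$ satisfy
\begin{equation}\label{rp}
\int_0^1\frac{(Q_1'-Q_0')^2}{Q_0'Q_1'}\,du\le K\int_0^1(Q_1-Q_0)^2\,du .
\end{equation}
\end{theorem}

\begin{proof}
By Lemmas \ref{inS} and \ref{redund}, there are a set $M'\subset M\cap\cS$ of full measure and a subsequence along which $R_n\to0$ on $M'$. Let $m_0,m_1\in M'$ and $0<t<1$. Let $m_t$ be the measure with quantile function $(1-t)Q_0+tQ_1$. Assumption S$(K)$ gives
$$
V_n((1-t)x+ty)\le(1-t)V_n(x)+tV_n(y)+\frac K2t(1-t)|x-y|^2 .
$$
Substitute $x_i=Q_0(u_i)$, $y_i=Q_1(u_i)$ and integrate over $u\in(0,1)^n$. By the Gibbs inequality the integral of the left side is at least $nh(m_t)$. Hence
\begin{multline*}
h(m_t)-(1-t)h(m_0)-th(m_1)\\
\le\frac K2t(1-t)W_2^2(m_0,m_1)+(1-t)R_n(m_0)+tR_n(m_1).
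\end{multline*}
The last two terms vanish along our subsequence. With $r=Q_1'/Q_0'$, the left side equals $\int_0^1[\log(1-t+tr)-t\log r]\,du$, and this integrand is nonnegative. Divide by $t$ and let $t\to0$. Fatou's lemma yields
$$
\int_0^1(r-1-\log r)\,du\le\frac K2W_2^2(m_0,m_1).
$$
Add the same inequality with $m_0$ and $m_1$ exchanged. The integrand becomes $r+r^{-1}-2$, which proves \eqref{rp} on $M'$.

The set $M'$ is dense in $M$. Suppose that $m_k\in M'$ converge to a Dirac mass. Then $Q'_{m_k}\to0$ in $L^1_{loc}(0,1)$, and hence almost everywhere along a subsequence. By Fatou's lemma, this contradicts \eqref{rp} for the pairs $(m_0,m_k)$ with $m_0\in M'$ fixed. So (C) gives $M\subset\cS$. By (C) and Fatou's lemma again, \eqref{rp} extends to $M$.
\end{proof}

\begin{remark}
For $K<0$, inequality \eqref{rp} forces $Q_0=Q_1$, which is the theorem of \cite{KZ}. For $K=0$ it forces $Q_0'=Q_1'$, so $M$ consists of translates of one measure, as in the closing example of \cite{KZ}.
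\end{remark}

\section{Finite-dimensional graphs and the spectrum}

Let $m=e^{-V}dx\in\cS$. Consider the closed form $\int(v')^2dm$, defined on all $v\in L^2(m)$ which are locally absolutely continuous in the interior of the support and have $v'\in L^2(m)$. It corresponds to the operator $-v''+V'v'$ with Neumann conditions. Its min-max values are
$$
\lambda_j(m)=\inf_{\dim F=j+1}\ \sup_{v\in F\setminus\{0\}}\frac{\int(v')^2dm}{\int v^2dm},\qquad j=0,1,2,\dots
$$
The spectrum below $\lambda_d(m)$ consists of at most $d$ eigenvalues, counted with multiplicity. The kernel consists of the constants.

\begin{definition}
A set $S\subset\cP_2$ is a \emph{$d$-dimensional graph} if there are a $d$-dimensional subspace $E\subset L^2[0,1]$ and $c>0$ such that
$$
\|P_E(Q_{m_1}-Q_{m_0})\|\ge c\,W_2(m_0,m_1)\qquad\text{for all }m_0,m_1\in S.
$$
Here $P_E$ is the orthogonal projection onto $E$.
\end{definition}

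Such a set is bi-Lipschitz equivalent to a subset of $\R^d$, and its closure is again a graph. We use \eqref{rp} in the way the cone condition is used for inertial manifolds \cite{FST}: low modes control high modes. An extra difficulty here is that the weight in \eqref{rp} depends on both measures. We handle it by duality.

\begin{theorem}\label{spectral} {\bf (Spectral bound.)}
Assume {\rm S}$(K)$ with $K\ge0$, and let $d\ge1$. The set $\{m\in M:\lambda_d(m)>K\}$ is covered by countably many $d$-dimensional graphs. In particular, its Hausdorff dimension is at most $d$.
\end{theorem}

\begin{proof}
The substitution $w=v\circ Q_m$ identifies $L^2(m)$ with $L^2[0,1]$ and turns the form into $\mathcal E_m(w)=\int_0^1(w'/Q_m')^2du$. For $\varphi\in L^2[0,1]$ with mean zero, put
$$
\Phi(u)=\int_0^u\varphi,\qquad \|\varphi\|_m=\|\Phi\,Q_m'\|.
$$
If $w'=-\Phi\,(Q_m')^2\,\mathbf 1_{[\delta,1-\delta]}$, then $\langle w,\varphi\rangle=\mathcal E_m(w)=\int_\delta^{1-\delta}(\Phi Q'_m)^2du$. Letting $\delta\to0$, we obtain
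\begin{equation}\label{dual}
\|\varphi\|_m\le\sup\{\langle w,\varphi\rangle:\mathcal E_m(w)\le1\}.
\end{equation}

Let $\mathcal F$ be a countable family of $d$-dimensional subspaces containing the constants, dense among all such subspaces for the distance $\|P_E-P_{E'}\|_{op}$. For $E\in\mathcal F$ and rational $\lambda>K$, define
$$
M(E,\lambda)=\{m\in M:\ \|\varphi\|_m\le\lambda^{-1/2}\|\varphi\|\ \text{ for all }\varphi\perp E\}.
$$

\emph{These sets cover $\{m\in M:\lambda_d(m)>K\}$.} Take such an $m$. Then zero is a simple isolated eigenvalue, so $\lambda_1(m)>0$. Let $E_m$ be a $d$-dimensional subspace containing all eigenfunctions with eigenvalue below $\lambda_d(m)$. By \eqref{dual} and the spectral theorem, $\|\varphi\|_m\le\lambda_1(m)^{-1/2}\|\varphi\|$ for all $\varphi$ with mean zero, and $\|\varphi\|_m\le\lambda_d(m)^{-1/2}\|\varphi\|$ for $\varphi\perp E_m$. Suppose that $E\in\mathcal F$, $\|P_E-P_{E_m}\|_{op}\le\eta$ and $\varphi\perp E$. Splitting off $P_{E_m}\varphi$, we get
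$$
\|\varphi\|_m\le\bigl(\lambda_d(m)^{-1/2}+\eta\,\lambda_1(m)^{-1/2}\bigr)\|\varphi\|.
$$
Hence $m\in M(E,\lambda)$ if $K<\lambda<\lambda_d(m)$ and $\eta$ is small.

\emph{Each $M(E,\lambda)$ is a graph.} Let $m_0,m_1\in M(E,\lambda)$, $w=Q_1-Q_0$ and $\varphi=w-P_Ew$. Let $w_\delta$ be the continuous function which equals $w$ on $[\delta,1-\delta]$ and is constant on each remaining interval. Since $Q_0$ and $Q_1$ are monotone, $w_\delta\to w$ in $L^2$. Use the Cauchy--Schwarz inequality twice, together with \eqref{rp}:
\begin{align*}
\langle w_\delta,\varphi\rangle=-\int_\delta^{1-\delta}w'\Phi\,du
&\le\Bigl(\int_0^1\frac{(w')^2}{Q_0'Q_1'}\,du\Bigr)^{1/2}\Bigl(\int_0^1\Phi^2Q_0'Q_1'\,du\Bigr)^{1/2}\\
&\le\sqrt K\,\|w\|\,\bigl(\|\varphi\|_{m_0}\|\varphi\|_{m_1}\bigr)^{1/2}
\le\sqrt{K/\lambda}\,\|w\|\,\|\varphi\|.
\end{align*}
The left side tends to $\|\varphi\|^2$. Consequently $\|P_Ew\|^2\ge(1-K/\lambda)\|w\|^2$.
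\end{proof}

\section{Examples with many parameters}

We build examples by extending the closing remark of \cite{KZ} from shifts to general jointly convex families.

\begin{lemma}\label{prek}
Let $\Theta\subset\R^d$ be a box and let $U\colon\Theta\times\R\to(-\infty,+\infty]$ be convex. Assume that
$$
A(\theta)=\log\int e^{Kx^2/2-U(\theta,x)}\,dx
$$
is finite and convex on $\Theta$. Put $m_\theta=e^{Kx^2/2-U(\theta,x)-A(\theta)}dx$. Then the mixture of the measures $m_\theta^\infty$, with $\theta$ uniform on $\Theta$, satisfies {\rm S}$(K)$.
\end{lemma}

\begin{proof}
Up to a constant factor, $e^{-V_n(x)-K|x|^2/2}$ equals
$$
\int_\Theta\exp\Bigl(-\sum_{i=1}^nU(\theta,x_i)-nA(\theta)\Bigr)d\theta .
$$
Marginals of log-concave functions are log-concave by Pr\'ekopa's theorem \cite{Pre}.
\end{proof}

\begin{theorem}\label{converse} {\bf (Converse to the spectral bound.)}
Let $K>0$ and $0<\varepsilon\le\frac1{10}$. Let $m=e^{-V}dx\in\cP_2$ with $V\in C^\infty(\R)$ and $V''>-K$. Put $\cB(v)=\int(Kv^2-(v')^2)\,dm$. Assume that one of the following holds:
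\begin{itemize}
\item[(a)] $1\le d<\infty$ and $\lambda_{d-1}(m)<K$;
\item[(b)] $d=\infty$, and there are infinitely many disjoint compact intervals, each of which supports a smooth function $v$ with $\cB(v)>0$.
\end{itemize}
Then there is an exchangeable $\nu$ satisfying {\rm S}$(K)$ such that $m\in M$, every $m'\in M$ obeys $e^{-2\varepsilon}m\le m'\le e^{2\varepsilon}m$, and $\Pi$ vanishes on every set of Hausdorff dimension less than $d$.
\end{theorem}

\begin{proof}
In both cases we have finite-dimensional spaces $F_k\subset C_c^\infty(\R)$, supported in disjoint compact intervals $S_k$, on which $\cB$ is positive definite. In case (a) there is one such space, of dimension $d$, because cutting off and mollifying shows that $C_c^\infty(\R)$ is dense in the form domain. In case (b) there are infinitely many, each of dimension one.

Put $H=V''+K>0$. For $v\in F_k$ define
$$
u_k(v,x)=\int_{-\infty}^xH(y)v(y)\,dy+\frac12H(x)v(x)^2+\frac18\cB(v).
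$$
The parameter is $\theta=(\theta_k)$, where $\theta_k$ ranges over a small box $\Theta_k\subset F_k$ centered at zero. Set
$$
U(\theta,x)=V(x)+\frac K2x^2+\sum_ku_k(\theta_k,x),
$$
and define $A$ and $m_\theta=e^{-V_\theta}dx$ as in Lemma \ref{prek}. We shall shrink each $\Theta_k$ finitely many times. First we require $\sum_k\sup|u_k|\le\varepsilon$. Then $|A|\le\varepsilon$ and $e^{-2\varepsilon}m\le m_\theta\le e^{2\varepsilon}m$.

Let the $\theta_k$ be independent and uniform, and let $\nu$ be the resulting mixture. The map $\theta\mapsto m_\theta$ is continuous from the compact set $\prod_k\Theta_k$ to $\cP_2$, so its image is $M$. The series for $U$ converges uniformly, and log-concavity survives pointwise limits. To verify S$(K)$, it therefore suffices to check the hypotheses of Lemma \ref{prek} when only finitely many $\theta_k$ vary and the others are zero.

\emph{Convexity of $U$.} At $v=0$, the Hessian of $V(x)+\frac K2x^2+u_k(v,x)$ in the direction $(a,\xi)\in F_k\times\R$ equals
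$$
H(x)\,(\xi+a(x))^2+\frac14\cB(a).
$$
This is positive definite, and it stays so on $\Theta_k\times S_k$ if $\Theta_k$ is small. Outside $S_k$, the function $u_k$ is convex in $v$ and locally independent of $x$. As the $S_k$ are disjoint, $D^2U\ge0$ everywhere.

\emph{Convexity of $A$.} Take a direction $(a_k)$, $a_k\in F_k$, and identify it with the function $a=\sum_ka_k$. Write $g=\partial_aU$ and $f=V_\theta'a-a'$, where primes denote derivatives in $x$. Integration by parts gives
$$
\int f\,dm_\theta=0,\qquad\int gf\,dm_\theta=\int g'a\,dm_\theta,\qquad\int f^2dm_\theta=\int\bigl((a')^2+V_\theta''a^2\bigr)dm_\theta .
$$
We have $\partial_a^2A=\Var_{m_\theta}g-\int\partial_a^2U\,dm_\theta$ and $\Var_{m_\theta}g\ge\int(2gf-f^2)\,dm_\theta$. Hence
$$
\partial_a^2A\ge\sum_k\Bigl(\int_{S_k}\bigl[Ka_k^2-(a_k')^2+2a_k(H\theta_ka_k)'-a_k^2u_k''\bigr]dm_\theta-\frac14\cB(a_k)\Bigr).
$$
On $S_k$ we have $m_\theta=\kappa_ke^{-u_k}m$, where $\kappa_k\ge e^{-2\varepsilon}>\frac12$ does not depend on $x$. The integral of the square bracket against $e^{-u_k}m$ is a quadratic form on $F_k$. It depends only on $\theta_k$, does so continuously, and equals $\cB$ at $\theta_k=0$. For small $\Theta_k$ it is thus at least $\frac12\cB$, and so $\partial_a^2A\ge0$.

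\emph{Dimension.} Let $(e_i)$ be a basis of $F_k$ and put $g_i(x)=\int_{-\infty}^xHe_i$. Let $\chi_k$ be a Lipschitz function which is positive in the interior of $S_k$ and zero elsewhere. The map
$$
\Gamma_k(m')=\Bigl(\int g_i\chi_k\,dm'\Big/\int\chi_k\,dm'\Bigr)_i
$$
is Lipschitz on $M$, and $\Gamma_k(m_\theta)$ is a smooth function of $\theta_k$ alone. Its derivative at zero is minus the covariance matrix of $(g_i)$ under the normalized measure $\chi_km$. This matrix is invertible, since no nontrivial combination of the $g_i$ is constant on $S_k$. For small $\Theta_k$, the map $\theta_k\mapsto\Gamma_k(m_\theta)$ is therefore a diffeomorphism onto its image.

It follows that the Lipschitz map $(\Gamma_1,\dots,\Gamma_k)$ sends $\Pi$ to an absolutely continuous measure on $\R^D$, where $D=\sum_{l\le k}\dim F_l$. So $\Pi$ vanishes on sets of Hausdorff dimension less than $D$.
\end{proof}

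\begin{remark}
In this example $\lambda_d(m')\ge e^{-4\varepsilon}\lambda_d(m)$ for all $m'\in M$. If $\lambda_{d-1}(m)<K<\lambda_d(m)$ and $\varepsilon$ is small, Theorem \ref{spectral} therefore applies to all of $M$ and is attained. For the standard Gaussian measure $\lambda_j=j$. For non-integer $K>0$, a mixture of its uniformly small multiplicative perturbations satisfying S$(K)$ can thus have dimension $\lceil K\rceil$, and no more.
\end{remark}

\section{Bounded variables and Gaussian tails}

The dilation $x\mapsto\sqrt Kx$ turns S$(K)$ into S$(1)$. In the lemmas and in the proofs of this section we take $K=1$, also in the definition of $\cS$.

\begin{lemma}\label{discrete}
If $m\in\cS$ and $\int e^{x^2/2}dm<\infty$, then $\lambda_j(m)\to\infty$ as $j\to\infty$.
\end{lemma}

\begin{proof}
Let $(a,b)$ be the interior of the support, let $\rho=e^{-V}$ be the density, and put $U=V+x^2/2$. We first show that
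\begin{equation}\label{hazard}
m[x,b)/\rho(x)\to0\quad\text{as }x\uparrow b.
\end{equation}
If $b<\infty$, then $V'$ is bounded below near $b$. So $m[x,b)\le C(b-x)\rho(x)$ there.

If $b=\infty$, it suffices to show that the right derivative $V'$ tends to $+\infty$. Suppose instead that $V'(x_k)\le\Lambda$ for some $x_k\to\infty$ and $\Lambda>0$. Fix $y>\max(a,\Lambda+1)$. For large $k$ and $x\in[x_k-1,x_k]$, convexity gives $U(x)\le U(y)+(x+1+\Lambda)(x-y)$. Then $x^2-U(x)\ge(y-1-\Lambda)x-C$ on these intervals. This contradicts $\int e^{x^2-U}dx<\infty$ and proves \eqref{hazard}.

Given $\eta>0$, choose $b'<b$ such that the ratio in \eqref{hazard} is at most $\eta$ on $[b',b)$. In the quantile variable this reads $(1-u)Q_m'(u)\le\eta$. Hardy's inequality then gives
$$
\int_{b'}^b(v-v(b'))^2dm\le4\eta^2\int_{b'}^b(v')^2dm .
$$
The same argument applies at the left end, with some $a'>a$. The unit ball of the form domain is precompact in $C[a',b']$, so it is totally bounded in $L^2(m)$. Hence the spectrum is discrete.
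\end{proof}

Put
$$
G(x)=\int_0^xe^{t^2/2}dt,\qquad\Psi(x)=\frac{e^{x^2/2}}x-G(x).
$$
The function $\Psi$ is odd and $\Psi'(x)=-e^{x^2/2}/x^2$. On $(0,\infty)$ it decreases from $+\infty$ to $-\infty$. Its positive zero is the number $s=c_*/2=1.3069\ldots$ from the introduction. We shall use that $s<\sqrt2$, which follows from $\int_0^1e^{t^2}dt>1+\frac13+\frac1{10}>\frac e2$.

For smooth potentials, the inequality in the next lemma is a case of the eigenvalue comparison of Bakry--Qian and Andrews--Ni \cite{BQ,AN}. We give a proof because we also need nonsmooth potentials and the case of equality.

\begin{lemma}\label{first}
If the support of $m\in\cS$ has length at most $c_*$, then $\lambda_1(m)\ge1$. Equality is possible only if $m$ is a translate of the normalized measure $e^{x^2/2}\mathbf 1_{[-s,s]}dx$.
\end{lemma}

\begin{proof}
We keep the notation $a,b,\rho,U$. Suppose that $\lambda=\lambda_1(m)\le1$. By Lemma \ref{discrete} there is a corresponding eigenfunction $v$. It satisfies $(\rho v')'=-\lambda\rho v$, and $\rho v'\to0$ at both ends. It is monotone, since otherwise a primitive of $|v'|$ would have the same energy and larger variance. We may therefore assume that $v<0$ on $(a,x_0)$ and $v>0$ on $(x_0,b)$.

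Moving the origin changes $U$ by an affine function. Choose the origin so that $U$ attains its minimum at $x_0$, and put
$$
y(x)=e^{-x^2/2}(G(x)-G(x_0)).
$$
Then $y'=1-xy=xe^{-x^2/2}(\Psi(x)+G(x_0))$, the last expression being valid for $x\ne0$. Thus $\{y'>0\}=(-p,q)$, where $p,q>0$ are given by $\Psi(p)=G(x_0)=-\Psi(q)$. This interval contains $x_0$.

Since $y''+xy'+y=0$, the Wronskian $\mathcal W=\rho(y'v-yv')$ satisfies
$$
\mathcal W(x_0)=0,\qquad\mathcal W'=-\rho v\,[(1-\lambda)y+U'y']\quad\text{a.e.}
$$
If $b\le q$, then $\mathcal W'\le0$ on $(x_0,b)$, while $\liminf_{x\uparrow b}\mathcal W\ge0$. Hence $\mathcal W=0$ on $(x_0,b)$. This forces $\lambda=1$, makes $U$ constant and $v$ proportional to $y$ on that interval, and then gives $b=q$ by the boundary condition. So $b\ge q$ in all cases, and equality implies that $\lambda=1$ and that $U$ is constant on $(x_0,b)$. The symmetric statement holds for $a\le-p$.

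It remains to show that $p+q\ge2s$, with equality only for $p=q=s$. For $0<\tau<s$,
$$
\log\frac{|\Psi'(s-\tau)|}{|\Psi'(s+\tau)|}=2\log\frac{s+\tau}{s-\tau}-2s\tau\ge\frac{4\tau}s-2s\tau>0 .
$$
Integrating in $\tau$ gives $\Psi(s-\tau)+\Psi(s+\tau)>0$. As $\Psi(p)+\Psi(q)=0$, if one of $p,q$ equals $s-\tau$, then the other exceeds $s+\tau$.

We conclude that $c_*\ge b-a\ge p+q\ge c_*$. Hence $(a,b)=(-s,s)$, $\lambda=1$, and $U$ is constant.
\end{proof}

\begin{theorem}\label{bounded} {\bf (Exact dimension for bounded variables.)}
Let $K,\ell>0$ and $d=\lceil\ell\sqrt K/c_*\rceil$. If an exchangeable measure $\nu$ on $[0,\ell]^\infty$ satisfies {\rm S}$(K)$, then $M$ is covered by countably many $d$-dimensional graphs. There is such a measure for which $M$ is homeomorphic to $[0,1]^d$. Consequently, the largest possible Hausdorff dimension of $M$ is $d$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Suppose that $m\in M$ has $\lambda_d(m)\le1$. Cut its support into $d$ intervals of equal length, which is at most $c_*$. The span of the first $d+1$ eigenfunctions contains a function $v\ne0$ with $m$-mean zero on each interval. It satisfies $\int(v')^2dm\le\int v^2dm$. Lemma \ref{first} gives the opposite inequality on each interval, so all these inequalities are equalities.

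In particular, $v$ is an eigenfunction with eigenvalue $1$, and hence does not vanish identically on any interval. All $d$ normalized restrictions of $m$ are therefore extremal in Lemma \ref{first}. Then $\ell=dc_*$, the support is $[0,\ell]$, and continuity of the density determines $m$. Thus $\lambda_d>1$ on $M$, except at one point at most. Now apply Theorem \ref{spectral}.

\emph{The example.} For $d=1$, mix the uniform distributions on $[t,t+\ell/2]$ with $t$ uniform on $[0,\ell/2]$. This measure satisfies S$(0)$ by Lemma \ref{prek}.

Let $d\ge2$. Since $(d-1)c_*<\ell$, we can choose $\omega>s$ and points $0<t_0^*<\dots<t_{d-1}^*<\ell$ with spacing $2\omega$. Let $c_j$ be the midpoint of $[t^*_{j-1},t^*_j]$. For $t=(t_0,\dots,t_{d-1})$ in a small box around $t^*$, put
$$
U(t,x)=c_1x+2\omega\sum_{j=1}^{d-2}(x-t_j)_+\quad\text{if }t_0\le x\le t_{d-1},
$$
and $U=+\infty$ otherwise. This function is jointly convex. On $[t_{j-1},t_j]$ we have $x^2/2-U=(x-c_j)^2/2+l_j(t)$ with $l_j$ affine. Therefore
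$$
e^{A(t)}=\sum_{j=1}^{d-1}e^{l_j(t)}\zeta_j,\qquad\zeta_j=G(t_j-c_j)-G(t_{j-1}-c_j).
$$
Differentiate $\zeta_j$ at $t^*$ in a direction $(\alpha,\beta)\ne0$ of the variables $(t_{j-1},t_j)$:
\begin{align*}
\zeta_j\ddot\zeta_j-\dot\zeta_j^2&=2G(\omega)\,\omega e^{\omega^2/2}(\alpha^2+\beta^2)-e^{\omega^2}(\beta-\alpha)^2\\
&\ge-2\omega e^{\omega^2/2}\Psi(\omega)(\alpha^2+\beta^2)>0 .
\end{align*}
So every $\zeta_j$ is log-convex on a small box. Sums of log-convex functions are log-convex, so $A$ is convex and Lemma \ref{prek} applies.

The map $t\mapsto m_t$ is continuous. It is injective, because the $t_j$ are the ends of the support and the corners of the density. Hence $M$ is homeomorphic to $[0,1]^d$. Hausdorff dimension is never smaller than topological dimension \cite[Chapter VII]{HW}, which completes the proof.
\end{proof}

We turn to Problem \ref{p2}. The threshold $K/2$ below also occurs in Wang's criterion for the logarithmic Sobolev inequality \cite{Wang}.

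\begin{theorem}\label{tails} {\bf (Sharp integrability threshold.)}
Let $K>0$.
\begin{itemize}
\item[1)] If $\nu$ satisfies {\rm S}$(K)$ and $\int e^{Kx_1^2/2}d\nu<\infty$, then $\Pi$ is concentrated on a countable union of finite-dimensional graphs.
\item[2)] There is an exchangeable $\nu$ satisfying {\rm S}$(K)$, with $\int e^{cx_1^2}d\nu<\infty$ for all $c<K/2$, such that $\Pi$ vanishes on every set of finite Hausdorff dimension.
\end{itemize}
\end{theorem}

\begin{proof}
1) For $\Pi$-almost every $m$ we have $\int e^{x^2/2}dm<\infty$. By Lemma \ref{discrete}, $\lambda_d(m)>1$ for some $d=d(m)$. Apply Theorem \ref{spectral} for each $d$.

2) Let $t_k=(k+10)!$, $k\ge1$. Define an even continuous function $W$ by $W=0$ on $[0,t_1]$ and
$$
W'(x)=0\ \text{ on }(t_k,t_k+5),\qquad W'(x)=(1-k^{-1})(t_{k+1}-x)\ \text{ on }(t_k+5,t_{k+1}).
$$
All jumps of $W'$ are upward. With $\sigma=t_k+5$ and $\sigma\le x\le t_{k+1}$, we have
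$$
W(x)-W(\sigma)\ge(1-k^{-1})\,\frac{t_{k+1}-\sigma}{t_{k+1}+\sigma}\cdot\frac{x^2-\sigma^2}2 .
$$
The factor in front of $(x^2-\sigma^2)/2$ tends to $1$. On the flat pieces to the left of $x$, the function $x^2/2$ increases by only $O(x)$ in total. Hence $\liminf_{|x|\to\infty}W(x)/x^2\ge\frac12$.

Let $V$ be the convolution of $W$ with a smooth probability density supported in $[-\frac12,\frac12]$, plus a constant making $m=e^{-V}dx$ a probability measure. Then $V''>-1$ and $\int e^{cx^2}dm<\infty$ for all $c<\frac12$. Moreover, $V$ is constant on infinitely many disjoint intervals of length $4$. As $4>\pi$, each of them supports a smooth $v$ with $\int(v')^2dm<\int v^2dm$. Theorem \ref{converse}(b) provides the required $\nu$, whose one-dimensional marginal is at most $e^{1/5}m$.
\end{proof}

\begin{remark}\label{slow}
It is essential that $K$ does not depend on $n$. Given any $K_n\to\infty$, there is an exchangeable measure on $[0,1]^\infty$ with $D^2V_n\ge-K_n\cdot\mathrm{Id}$ for all large $n$, whose set $M$ is homeomorphic to the Hilbert cube.

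Indeed, let $m_\theta=e^{F_\theta-A(\theta)}dx$ on $[0,1]$, where $F_\theta(x)=\sum_{j\ge1}\theta_j\cos\pi jx$. Take $\theta_j$ independent and uniform on $[-r_j,r_j]$, with $r_j>0$ and $\sum j^2r_j\le1$. The map $\theta\mapsto m_\theta$ is continuous and injective. Taking expectation and variance under the conditional law of $\theta$ given $x_1,\dots,x_n$, we find
$$
\langle D^2V_n\xi,\xi\rangle=-\mathbb E\sum_i\xi_i^2F_\theta''(x_i)-\Var\sum_jb_j\theta_j,\qquad b_j=-\pi j\sum_i\xi_i\sin\pi jx_i .
$$
Here $|F''_\theta|\le\pi^2$ and $b_j^2\le\pi^2j^2n|\xi|^2$. The densities of $m_\theta$ are at least $e^{-2}$, so $D^2A\ge\frac12e^{-2}\,\mathrm{Id}$. The conditional law is therefore uniformly log-concave with constant $n/(2e^2)$. The Brascamp--Lieb inequality \cite{BL}, applied to finite truncations, gives $\Var\sum_{j\le k}b_j\theta_j\le2e^2n^{-1}\sum_{j\le k}b_j^2$. Bounding the terms with $j>k$ by their absolute values, we obtain for every $k$
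$$
D^2V_n\ge-C\Bigl(1+k^3+n\Bigl(\sum_{j>k}jr_j\Bigr)^2\Bigr)\mathrm{Id},
$$
where $C$ is an absolute constant. Choose $k_n\to\infty$ with $C(2+k_n^3)\le K_n$ for large $n$. Each $j$ exceeds only finitely many $k_n$, so we can take the $r_j$ small enough that $\sum_{j>k_n}jr_j\le n^{-1/2}$ for all $n$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AN} B.~Andrews, L.~Ni, \emph{Eigenvalue comparison on Bakry--Emery manifolds}, Comm. Partial Differential Equations 37 (2012), 2081--2092.

\bibitem{AL} M.~Arnese, D.~Lacker, \emph{Approximate independence of typical marginals of high-dimensional probability measures}, arXiv:2611.07460.

\bibitem{BQ} D.~Bakry, Z.~Qian, \emph{Some new results on eigenvectors via dimension, diameter, and Ricci curvature}, Adv. Math. 155 (2000), 98--153.

\bibitem{Bor} C.~Borell, \emph{Convex measures on locally convex spaces}, Ark. Mat. 12 (1974), 239--252.

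\bibitem{BL} H.~J.~Brascamp, E.~H.~Lieb, \emph{On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation}, J. Funct. Anal. 22 (1976), 366--389.

\bibitem{CB} B.~S.~Clarke, A.~R.~Barron, \emph{Information-theoretic asymptotics of Bayes methods}, IEEE Trans. Inform. Theory 36 (1990), 453--471.

\bibitem{DF} P.~Diaconis, D.~Freedman, \emph{A dozen de Finetti-style results in search of a theory}, Ann. Inst. H. Poincar\'e Probab. Statist. 23 (1987), 397--423.

\bibitem{FST} C.~Foias, G.~R.~Sell, R.~Temam, \emph{Inertial manifolds for nonlinear evolutionary equations}, J. Differential Equations 73 (1988), 309--353.

\bibitem{HW} W.~Hurewicz, H.~Wallman, \emph{Dimension theory}, Princeton University Press, 1941.

\bibitem{KZ} A.~V.~Kolesnikov, D.~A.~Zaev, \emph{Exchangeable optimal transportation and log-concavity}, arXiv:1511.09025.

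\bibitem{McC} R.~J.~McCann, \emph{A convexity principle for interacting gases}, Adv. Math. 128 (1997), 153--179.

\bibitem{New} M.~Newman, \emph{Rigidity of infinite exchangeable sequences with Gaussian marginals}, arXiv:2606.18654.

\bibitem{Pre} A.~Pr\'ekopa, \emph{On logarithmic concave measures and functions}, Acta Sci. Math. (Szeged) 34 (1973), 335--343.

\bibitem{SHD} D.~Schuhmacher, A.~H\"usler, L.~D\"umbgen, \emph{Multivariate log-concave distributions as a nearly parametric model}, Stat. Risk Model. 28 (2011), 277--295.

\bibitem{Wang} F.-Y.~Wang, \emph{Logarithmic Sobolev inequalities: conditions and counterexamples}, J. Operator Theory 46 (2001), 183--197.

\bibitem{ZZ} Y.~Zheng, Q.~Zhou, \emph{Gaussian rigidity for infinite exchangeable sequences}, arXiv:2606.25976.

\end{thebibliography}

\end{document}
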